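# The Famine Without a Map: How Few Search Problems Favor an Unbiased Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montañez proved that a fixed algorithm reaches per-query success probability $q$ on at most a proportion $p/q$ of search problems, where $p$ is the success probability of uniform sampling. Algorithms that bet on fixed locations attain this bound up to a constant. We determine how far it can be improved for *unbiased* algorithms, which have no preferred locations. Let the search space be a group of order $n$, let the algorithm inspect $m$ fitness values, and let $2p\le q\le 0.99$. The largest possible proportion of favorable problems is
$$\Theta(p/q)\cdot\exp\!\big(-\Theta(qn\min\{u_m,u_m^2\})\big),\qquad u_0=q/p,\quad u_{j+1}=\ln(1+u_j).$$
For small $m$ the exponent is $qn$ times an iterated logarithm, and we find its leading constant. For larger $m$ it has order $qn/m^2$. The upper bound holds under any transitive symmetry, and explicit pointer-following algorithms match it.

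## I. Introduction

**GREYWOOD, somewhere north.** A hiker is missing, and rescuers are dropped into the forest through cloud. Each has a compass but no map, and none knows where she has landed. The trees carry marks left by old surveys. A rescuer has time to inspect $m$ trees, using the marks to choose a bearing and a distance to the next one. She must then pick a place to look. Everyone follows the same manual, which you are asked to write. For what proportion of all possible markings can your manual bring half of the rescuers to the hiker?

In the search framework of Montañez [1], the forest is the **search space**, the hiker is the **target**, and the marks are the **information resource**. The No Free Lunch theorems [2] fix the average performance of an algorithm over all problems. The Famine of Forte [1] limits how many problems can lie far above that average: at most a proportion $p/q_{\min}$ allow a per-query success probability of $q_{\min}$. Later work expressed the bound in terms of bias [3] and extended it to other success measures [4]. These bounds also rest on Markov's inequality.

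For unrestricted algorithms little more can be said. An algorithm that ignores the marks and samples from $\lfloor1/q_{\min}\rfloor$ fixed points is favored whenever a target lies on one of them. It attains the bound up to a constant. Our rescuers cannot do this, because they cannot find a fixed point. Nor can the usual evolutionary algorithms and local search methods, which start at random and move relative to points already visited. Such algorithms are called **unbiased** [5], [6]. They favor a location only if the fitness values lead many independent runs to it. This raises the question:

> *How severe is the famine for an algorithm with no preferred locations?*

It is exponentially more severe, until the number of evaluations approaches $\sqrt{q_{\min}n}$.

## II. Contributions

First, we bound the proportion of problems that favor an unbiased algorithm, for every evaluation budget and target size. Second, we construct algorithms that match the bound, both in its prefactor and in its exponent, up to constant factors. For small budgets the two exponents agree asymptotically.

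As a corollary we find the information cost of a favorable problem. By [1], an advantage of $b$ bits costs at least $b$ bits. For an unbiased algorithm with a fixed budget, the cost is exponential in $b$. We also prove a counterpart of the dependence bound of [1], in which predictability of the fitness function replaces predictability of the target.

Several ingredients come from other areas.

- Beck, Impagliazzo and Lovett [7] proved concentration for collections of decision trees that rarely read any given input. This is the closest earlier inequality we know.
- The scale $m^2/n$ is familiar from discrete logarithms with preprocessing [8] and distributed discrete logarithms [9]. Lemma 2 is the standard argument by independent runs from the study of preprocessing (see, e.g., [10]).
- Merging walks are due to Pollard [11], and stopping at flagged points is the distinguished-point method described in [12]. The exponent $n/m^2$ also governs the probability that a random tree has small height [13].
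- Sağlam and Tardos [14] obtained iterated logarithms by round elimination in communication complexity.

To our knowledge, the matching bounds over all algorithms and all budgets are new. The main steps are an inequality that removes one evaluation from an arbitrary algorithm (Lemma 3), and a construction that loses no logarithmic factor (Lemma 6).

## III. Search Framework

### A. The Search Problem

As in [1], a problem is a triple $(\Omega,T,F)$. The search space $\Omega$ has $n$ elements, the target set $T\subset\Omega$ has $k\ge1$ elements, and $p=k/n$. The information resource is a fitness function $F:\Omega\to\Sigma$ with values in a finite alphabet. No initial information is supplied. The problems we count are all pairs $(T,F)$ with $|T|=k$ and $F\in\Sigma^\Omega$.

### B. The Search Algorithm

At step $i$ the algorithm uses its history to form a distribution $P_i$, and it queries a point drawn from $P_i$. It has **budget** $m$ if each run inspects at most $m$ values of $F$. It may make further queries, for instance by repeating a point. All its decisions, including when to stop, depend only on the inspected values and its own randomness.

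Let a finite group $\Gamma$ act transitively on $\Omega$, and put $(gF)(\omega)=F(g^{-1}\omega)$. We say that **$\Omega$ is a group** when $\Gamma=\Omega$ acts by left multiplication. Examples are bit strings under XOR and grids with wraparound.

## IV. Measuring Performance

We use the expected per-query probability of success from [1]. If $\tilde P$ is the sequence of distributions used in a run, then
$$q(T,F)=\overline P(T\mid F),\qquad \overline P(\omega\mid F)=\mathbb E\Big[\frac1{|\tilde P|}\sum_{i=1}^{|\tilde P|}P_i(\omega)\ \Big|\ F\Big].$$
An algorithm is **unbiased** if $\overline P(g\omega\mid gF)=\overline P(\omega\mid F)$ for all $g,\omega,F$.

Let $\Phi(\mathcal A)$ be the proportion of problems on which algorithm $\mathcal A$ has $q(T,F)\ge q_{\min}$. Let $\Phi^*$ be its supremum over all alphabets and all unbiased algorithms with budget $m$. In all statements about $\Phi$ and $\Phi^*$ we assume $q_{\min}\ge2p$, an advantage of at least one bit. Budgets satisfy $m\ge1$.

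The effect of the budget is described by
$$u_0=\frac{q_{\min}}p,\qquad u_{j+1}=\ln(1+u_j),\qquad \psi_m=\min\{u_m,u_m^2\}.$$
While $u_m$ is large, $\psi_m$ is essentially the $m$-fold logarithm of $u_0$. Once $m\ge2\log^*u_0$, it is $\Theta(1/m^2)$ by Lemma 4. Here $\log^*u$ is the number of applications of $\log_2$ needed to bring $u$ to at most $1$.

## V. Main Results

All proofs appear in the Appendix.

### A. Famine Without Bias

**Theorem 1** (Famine Without Bias). *There are absolute constants $c,C>0$ such that every unbiased algorithm with budget $m$ satisfies*
$$\Phi(\mathcal A)\le C\,\frac p{q_{\min}}\exp(-c\,q_{\min}n\,\psi_m).$$
*It also satisfies the explicit bound*
$$\Phi(\mathcal A)\le\frac{2p}{q_{\min}}\exp\Big(-\frac{q_{\min}n}{16m^2}\Big).\tag{1}$$

The bounds do not depend on the alphabet. They hold even if a single fitness value is long enough to give complete directions to the target.

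### B. A Matching Construction

**Theorem 2** (Funnels Attain the Bound). *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If $\Omega$ is a group and $q_{\min}\le1-\eta$, then some unbiased algorithm with budget $m$ satisfies*
$$\Phi(\mathcal A)\ge\frac1{C_\eta}\,\frac p{q_{\min}}\exp(-C_\eta\,q_{\min}n\,\psi_m).$$
*Its alphabet has at most $C_\eta n^{2+\log^*n}$ symbols.*

The algorithm treats fitness values as instructions for relative moves, so runs that meet continue together. It is favored when these paths form a short, wide funnel into the target.

Together, Theorems 1 and 2 show that unbiased algorithms come within a constant factor of $p/q_{\min}$ exactly when $m$ is at least of order $\sqrt{q_{\min}n}$.

### C. Small Budgets

**Theorem 3** (Exact Exponent). *For each $\varepsilon>0$ there is $K_\varepsilon$ such that, if $\Omega$ is a group, $q_{\min}<1$ and $u_m\ge K_\varepsilon$, then*
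$$(1-\varepsilon)\,q_{\min}n\,u_m\ \le\ -\ln\Phi^*\ \le\ (1+\varepsilon)\,q_{\min}n\,u_m.$$

In this range, each extra evaluation applies one more logarithm to the factor multiplying $q_{\min}n$.

### D. The Cost of Active Information

A problem gives at least $b$ bits of active information when $q(T,F)\ge2^bp$ [1].

**Corollary 1** (Cost of Active Information). *Let $\Omega$ be a group, $b\ge1$ and $q_{\min}=2^bp\le1/2$. For absolute constants $c,C>0$,*
$$b+c\,2^bk\,\psi_m-C\ \le\ -\log_2\Phi^*\ \le\ b+C\,2^bk\,\psi_m+C.$$

The term $b$ is the cost found in [1]. The second term is the cost of leading independent runs to the targets.

### E. Success Under Dependence

**Theorem 4** (Dependence Without Bias). *Let $(T,F)$ have any joint distribution with $|T|=k$. If an unbiased algorithm with budget $m$ has $\bar q=\mathbb E\,q(T,F)\ge p$, then*
$$\bar q-p-p\ln\frac{\bar q}p\ \le\ \frac{m^2}n\big(I(T;F)+D(P_F\|\mathcal U_F)\big).$$
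*Here $\mathcal U_F$ is uniform on $\Sigma^\Omega$, and information is measured in nats.*

The corresponding bound in [1] involves $I(T;F)+D(P_T\|\mathcal U_T)$, and allows constant success once that sum has order $\ln(1/p)$. For sparse targets, an unbiased algorithm needs the sum in Theorem 4 to have order $n/m^2$. Smooth fitness functions have very large $D(P_F\|\mathcal U_F)$, so this is consistent with the practical success of local search.

## VI. Examples

### A. Evolutionary Search

Take the sizes from the classification example in [1]: $\Omega=\{0,1\}^{100}$ and $k=\sum_{i\le10}\binom{100}i$. For $q_{\min}=1/2$, the original bound is about $2^{-55}$.

Now consider an evolutionary algorithm with uniform initialization, XOR-invariant variation, fitness-based selection and at most $2^{30}$ evaluations. It is unbiased. By (1), the proportion of problems that favor it is below $\exp(-2^{35})$.

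### B. One-Bit Fitness Functions

Long fitness values are not essential to the construction.

**Corollary 2** (Boolean Fitness). *Let $\Omega=\{0,1\}^d$ under XOR, with $d$ sufficiently large. Let $\Sigma=\{0,1\}$, $k=1$, $q_{\min}=1/2$ and $m\ge d^3$. For an absolute constant $C$, some unbiased algorithm with budget $m$ has*
$$\Phi(\mathcal A)\ge C^{-1}2^{-d}\exp(-Cd^2\,2^d/m^2).$$

This exponent is within a factor $O(\log^2n)$ of the one in (1).

### C. The Missing Hiker

With one target and $q_{\min}=1/2$, the best manual performs as follows as $n\to\infty$.

| Trees inspected | $-\ln\Phi^*$ |
|---|---|
| $m=1$ | $(\frac12+o(1))\,n\ln n$ |
| $m=2$ | $(\frac12+o(1))\,n\ln\ln n$ |
| $m=3$ | $(\frac12+o(1))\,n\ln\ln\ln n$ |
| $m\ge2\log^*n$ | $\ln n+\Theta(n/m^2)+O(1)$ |

The Famine of Forte gives the lower bound $\ln(n/2)$ in every row.

## VII. Conclusion

Without positional bias, the Famine of Forte improves by a factor $\exp(-\Theta(q_{\min}n\psi_m))$, and on groups it improves no further.

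Three questions remain open. We have not determined the leading constant of the exponent for large budgets. We do not know whether the factor $d^2$ in Corollary 2 is needed. Lastly, our constructions respect translations only. Theorem 1 also covers algorithms that respect permutations of bit positions, as in [5], but we have not shown it to be tight for that smaller class.

## VIII. Appendix: Proofs

Write $q=q_{\min}$ and $s=qn$, so that $2\le u_0=s/k\le s$. Unless stated otherwise, $F$ is uniform on $\Sigma^\Omega$.

An **$m$-walker** draws a uniform $g\in\Gamma$ and an independent random seed. For $j=1,\dots,m+1$, it computes a point $y_j$ from the seed and the values read so far, and sets $z_j=gy_j$. It **reads** $F$ at $z_1,\dots,z_m$, with repetitions allowed, and **outputs** $z_{m+1}$. For $A\subseteq\Omega$, put
$$Q(A,F)=\Pr(z_{m+1}\in A\mid F),\qquad H(A,F)=\Pr(\text{some }z_j\in A\mid F).$$
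A run with some $z_j\in A$ **hits** $A$. Clearly $Q\le H$.

**Lemma 1** (Algorithms and Walkers). *For each unbiased algorithm with budget $m$, some $m$-walker has $Q(T,F)=q(T,F)$ on all problems. For each $m$-walker, some unbiased algorithm with budget $m$ has $q(T,F)\ge q$ whenever $Q(T,F)>q$.*

*Proof.* Given the algorithm, simulate it on $g^{-1}F$, padding with unused reads if necessary. Choose a uniform step $i$ of the run, draw $y$ from $P_i$, and output $gy$. The output is $\omega$ with probability $\mathbb E_g\overline P(g^{-1}\omega\mid g^{-1}F)=\overline P(\omega\mid F)$.

Given the walker, query $z_1,\dots,z_m$ and then query $z_{m+1}$ a total of $\nu$ times. Replacing $(g,F)$ by $(g'g,g'F)$ replaces each $z_j$ by $g'z_j$, so this algorithm is unbiased. It has $q(T,F)\ge\frac\nu{\nu+m}Q(T,F)$. There are finitely many problems, so a large $\nu$ suffices. ∎

**Lemma 2** (Independent Runs). *Fix an $m$-walker with $m\ge1$, and a set $A$.*

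*(a) Fix a set $R$ and the values of $F$ on $R$, leaving the other values uniform. A run reads a point of $R$ with probability at most $m|R|/n$. For each $j$, the probability that it reads no point of $R$ and has $z_j\in A$ is at most $|A|/n$.*

*(b) Let $Z=nQ(A,F)$ and $a\ge|A|$, or let $Z=nH(A,F)$ and $a\ge(m+1)|A|$. For each integer $S\ge1$,*
$$\mathbb EZ^S\le\prod_{i=0}^{S-1}(a+im^2).$$

*(c) If also $\sigma\ge2a>0$, then $\Pr(Z\ge\sigma)\le(2a/\sigma)\,e^{-\sigma/(16m^2)}$.*

*Proof.* (a) Neither event depends on the values on $R$, so we may take $F$ uniform everywhere. Then $g^{-1}F$ is independent of $g$ and the seed. Hence $y_j$ is independent of $g$, and each $z_j$ is uniform on $\Omega$. Both bounds follow.

(b) The quantity $\mathbb E(Z/n)^S$ is the probability that $S$ independent runs on the same $F$ all succeed. Condition on the first $i$ runs. They have read at most $im$ points, and the other values remain uniform. By (a), the next run succeeds with probability at most $(a+im^2)/n$.

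(c) Apply Markov's inequality to $Z^S$ with $S=1+\lfloor\sigma/(4m^2)\rfloor$. Every factor $a+im^2$ is at most $3\sigma/4$. So the probability is at most $(a/\sigma)(3/4)^{S-1}$, which is at most the stated bound. ∎

For real $a,\sigma>0$, let $h_m(a,\sigma)$ be the supremum of $\Pr(nH(A,F)\ge\sigma)$ over all $m$-walkers and all $A$ with $|A|\le a$. A $0$-walker outputs a uniform point, so
$$h_0(a,\sigma)=0\quad\text{if }a<\sigma.\tag{2}$$

The next lemma rests on a dichotomy. Either many successful runs read disjoint sets, which is unlikely, or a few runs read a set that many others also read. That set can then serve as the target of a shorter walker.

**Lemma 3** (Removing a Read). *Let $m\ge1$, $a,a'>0$ and $0<\tau<\sigma$. If $\beta=(m+1)a/\tau\le1/2$, then*
$$h_m(a,\sigma)\le h_{m-1}(a',\sigma-\tau)+\beta^{a'/m}.$$

*Proof.* Fix an $m$-walker and a set $A$ with $|A|\le a$. Let $H'(R,F)$ be the probability that a run reads a point of $R$. This is the hitting probability of the $(m-1)$-walker that stops early and outputs $z_m$.

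Make $B=\lceil a'/m\rceil$ independent runs on $F$. Let $R_i$ be the set read by the first $i$ runs, and define three events.

- $\mathcal D_i$: the first $i$ runs all hit $A$ and read pairwise disjoint sets.
- $\mathcal G_i$: $nH'(R_i,F)\ge\sigma-\tau$.
- $\mathcal E_i$: $\mathcal D_i$ holds, and no $\mathcal G_j$ with $j<i$ holds.

Thus $\mathcal E_0$ is certain and $\mathcal G_0$ is impossible.

Fix $F$ with $nH(A,F)\ge\sigma$. On $\mathcal E_i\setminus\mathcal G_i$, the next run hits $A$ without reading $R_i$ with probability at least $\tau/n$. With $\alpha=n/\tau$, this gives
$$\alpha^{i+1}\Pr(\mathcal E_{i+1}\mid F)\ge\alpha^i\Pr(\mathcal E_i\mid F)-\alpha^i\Pr(\mathcal E_i\cap\mathcal G_i\mid F).$$
Sum over $0\le i<B$ and use $\mathcal E_i\subseteq\mathcal D_i$. For every $F$ we obtain
$$\mathbf 1\{nH(A,F)\ge\sigma\}\le\alpha^B\Pr(\mathcal D_B\mid F)+\sum_{i=1}^{B-1}\alpha^i\Pr(\mathcal D_i\cap\mathcal G_i\mid F).$$

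Now average over $F$. Applying Lemma 2(a) to one run at a time gives $\Pr(\mathcal D_i)\le((m+1)a/n)^i$. Hence $\alpha^i\Pr(\mathcal D_i)\le\beta^i$.

For $i<B$, condition on the first $i$ runs. They determine $\mathcal D_i$ and $R_i$, and $|R_i|\le m(B-1)\le a'$. The values outside $R_i$ remain uniform. The quantity $H'(R_i,F)$ does not depend on the values inside $R_i$, because a run reads none of them before its first visit to $R_i$. So $\mathcal G_i$ has conditional probability at most $h_{m-1}(a',\sigma-\tau)$.

The result follows from $\sum_{i\ge1}\beta^i\le1$ and $\beta^B\le\beta^{a'/m}$. ∎

The upper and lower bounds divide the budget at the same place. Fix $\gamma\in(0,1/8]$, and let $K$ be sufficiently large in terms of $\gamma$. Put $w_j=u_j^\gamma$. Let $r\in\{0,\dots,m\}$ be the largest integer such that
$$w_j\ge K(m-j+1)\quad\text{for all }1\le j\le r,\tag{3}$$
and put $t=m-r$.

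**Lemma 4** (Iterates). *Let $L(u)=\ln(1+u)$.*

*(a) If $u\ge2$, then $L^j(u)\ge2/(j+1)$. If $u>0$ and $j\ge\log^*u$, then $L^j(u)\le3/(j-\log^*u+1)$.*

*(b) For $1\le j\le r$, we have $u_j\ge K$, $u_{j-1}\ge u_j^2$ and $w_{j-1}\ge2w_j$. Also $r\le\log^*n$.*

*(c) If $t\ge1$, then $\ln u_r\le(Kt)^{1/\gamma}$ and $1/t\le u_m\le C_\gamma/t$. In particular $t^{-2}\le\psi_m\le C_\gamma^2t^{-2}$.*

*Proof.* (a) The elementary bounds $2u/(2+u)\le L(u)\le u/\sqrt{1+u}$ give
$$\frac1{L(u)}\le\frac1u+\frac12\quad(u>0),\qquad\frac1{L(u)}\ge\frac1u+\frac13\quad(0<u\le3).$$
Also $L(u)\le\log_2u$ for $u\ge3$, so $\log^*u$ iterations bring $u$ to at most $3$. Both claims follow.

(b) By (3), $u_j\ge w_j\ge K$. Since $K$ is large, $u_{j-1}=e^{u_j}-1\ge u_j^2$, and so $w_{j-1}\ge w_j^2\ge2w_j$. The bound on $r$ follows from (a) and $u_0\le n$.

(c) Maximality of $r$ gives $\ln u_r\le u_{r+1}<(Kt)^{1/\gamma}$. Since $u_r\ge2$, part (a) gives $u_m\ge2/(t+1)\ge1/t$. If $t$ is large in terms of $\gamma$, then $\log^*u_{r+1}\le t/2$, and (a) gives $u_m=L^{t-1}(u_{r+1})\le6/t$. For the remaining $t$, the value $u_m\le u_{r+1}$ is bounded. ∎

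**Proof of Theorem 1** (Famine Without Bias). By Lemma 1, it suffices to bound $\pi=\Pr(nQ(T,F)\ge s)$ for a fixed $T$ and a fixed $m$-walker. Lemma 2(c), with $a=k$ and $\sigma=s$, gives (1).

We now remove reads one at a time. Set
$$a_j=\frac{sw_j^2}{u_j},\qquad\tau_j=\frac s{w_j},\qquad\sigma_j=s-\sum_{i=1}^j\tau_i,\qquad m_j=m-j+1.$$
Then $a_0\ge k$, so $\pi\le h_m(a_0,\sigma_0)$. For $1\le j\le r$, Lemma 4(b) gives $\sigma_j\ge s(1-2/w_j)\ge(1-\gamma)s$. Since $m_j+1\le w_j$ and $u_j\ge K$,
$$\beta_j:=\frac{(m_j+1)a_{j-1}}{\tau_j}\le u_j^{2\gamma}(e^{u_j}-1)^{2\gamma-1}\le e^{-(1-3\gamma)u_j}\le\frac12.\tag{4}$$
By (3) and (4),
$$\beta_j^{a_j/m_j}\le\exp\big(-(1-3\gamma)sw_j^2/m_j\big)\le e^{-sw_j}.$$
Apply Lemma 3 for $j=1,\dots,i$, and sum the errors using $w_{j-1}\ge2w_j$. This gives
$$\pi\le h_{m-i}(a_i,\sigma_i)+2e^{-sw_i}\qquad(0\le i\le r).\tag{5}$$

*Case $r=0$.* Here $t=m$, and (1) with Lemma 4(c) gives the theorem.

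*Case $r\ge1$ and $t\ge1$.* By (3), $(t+1)a_r\le sw_r^3/(Ku_r)\le s/4$. Also $\sigma_r\ge s/2$. Apply Lemma 2(c) to a $t$-walker, with $a=s/4$ and $\sigma=s/2$. Together with (5), this gives
$$\pi\le3e^{-s/(32t^2)}.$$
Moreover $t^2\le m^2\le w_1^2\le u_1\le\sqrt{u_0}$, so $s/t^2\ge\sqrt{u_0}$. Hence $e^{-s/(64t^2)}\le C/u_0$, and
$$\pi\le(3C/u_0)\,e^{-s/(64t^2)}.$$
Lemma 4(c) completes this case.

*Case $t=0$.* Use (5) with $i=m-1$. Apply Lemma 3 once more, with $\tau=\tau_m$ and $a'=(1-2\gamma)s<\sigma_m$. By (2) and (4),
$$\pi\le e^{-(1-5\gamma)su_m}+2e^{-sw_{m-1}}.$$
Since $u_m\ge K$, we have $w_{m-1}=(e^{u_m}-1)^\gamma\ge u_m$ and $\ln(3u_0)\le\ln(3s)\le\gamma su_m$. Therefore
$$\pi\le u_0^{-1}e^{-(1-6\gamma)su_m}.\tag{6}$$
In this case $\psi_m=u_m$.

Taking $\gamma=1/8$ makes all constants absolute. ∎

For the constructions, $\Omega$ is a group and $s<n$ stays fixed. For an integer $1\le a\le n$, define
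$$\varphi_m(a)=\sup\ \min_{|A|\ge a}\Pr\big(nQ(A,F)>s\big),$$
where the supremum is over alphabets and $m$-walkers. It is nondecreasing in $m$, and $\varphi_0(\lfloor s\rfloor+1)=1$. Each lower bound below is witnessed by an explicit walker.

If a component $F'$ of $F$ takes values in $\Omega$, call $f(z)=zF'(z)$ the **pointer** at $z$. Pointers are independent and uniform on $\Omega$. A walker can follow them, since $f(gy)=g\cdot yF'(gy)$.

**Lemma 5** (Adding a Read). *For integers $1\le a,a'\le n$,*
$$\varphi_{m+1}(a)\ge\tfrac12\min\{1,a/a'\}^{a'}\,\varphi_m(a').$$

*Proof.* Take an $m$-walker and add a new pointer component $f$ to its alphabet. Run it on the old components, read its output $z$, and output $f(z)$. This succeeds exactly when $z\in f^{-1}(A)$. The set $f^{-1}(A)$ is independent of the old components, and its size is $\mathrm{Bin}(n,|A|/n)$.

A binomial variable with integer mean has that mean as a median [15], so $\Pr(\mathrm{Bin}(n,a'/n)\ge a')\ge1/2$. This settles the case $a\ge a'$. If $a<a'$, obtain $\mathrm{Bin}(n,a/n)$ by keeping each success with probability $a/a'$. The first $a'$ successes are all kept with probability $(a/a')^{a'}$. ∎

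**Lemma 6** (Funnel). *Let $q\le1-\eta$. There are $\ell_*$ and $C$, depending only on $\eta$, with the following property. If integers $\ell\ge\ell_*$ and $1\le a\le s$ satisfy $\ell^2\le\eta s/16$ and $\ln(s/a)\le2^\ell$, then*
$$\varphi_{7\ell}(a)\ge\frac as\,e^{-Cs/\ell^2}.$$

*Proof.* Constants $c,C$ in this proof depend only on $\eta$. By concavity, we can choose $\kappa\ge1$ such that $1-e^{-\kappa x}\ge(1+\eta)x$ on $[0,1-\eta]$. Take $\ell_*=16\kappa$.

*The walker.* Use the alphabet $\Omega\times\{1,\dots,M\}$, where $M=\lceil8\ell/\eta\rceil$. The first component gives a pointer $f$. A point is **flagged** if its second component is $1$. The walker starts at a uniform point and follows pointers. On first reading a flagged point $z$, it outputs $f(z)$. If it sees no flag in $7\ell$ reads, it outputs its starting point.

It suffices to treat $|A|=a$. Write $Q=Q(A,F)$.

*Step 1: a skeleton.* Let $N$ be a power of two with $\kappa s/\ell^2\le N\le2\kappa s/\ell^2$. Put
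$$J=\min\{\ell,\log_2N\},\qquad N_j=N/2^j,\qquad\ell_j=\lceil\ell/2^j\rceil,\qquad S=\sum_{j=0}^JN_j<2N.$$
Draw $S$ independent uniform starting points, with $N_j$ of them in layer $j$. Process them one at a time, from layer $J$ down to layer $0$.

A start $v$ in layer $j$ is **accepted** if, for some integer $\lambda\in[\ell_j,2\ell_j)$, the following conditions hold.

- The points $v,f(v),\dots,f^{\lambda-1}(v)$, called its **segment**, are distinct and avoid all earlier segments.
- If $j=J$, exactly the last of these points is flagged, and its pointer lies in $A$.
- If $j<J$, none of them is flagged, and the last pointer lies in a segment of layer $j+1$.

At most one $\lambda$ can work. Let $\mathcal E$ be the event that all starts are accepted.

Reveal $F$ along the segments as they are traced. At most $2\ell S\le8\kappa n/\ell\le n/2$ points are ever used. So each successive point is new with probability at least $1-8\kappa/\ell$, and a new point is unflagged with probability $1-1/M$. Note that $[(1-8\kappa/\ell)(1-1/M)]^{2\ell}\ge c$.

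Sum over the $\ell_j$ possible lengths. Given the earlier accepted segments, a start in layer $j<J$ is accepted with probability at least
$$c\,\ell_j\,\frac{N_{j+1}\ell_{j+1}}n\ge\frac c4\,8^{-j}q.$$
A start in layer $J$ is accepted with probability at least
$$c\,\ell_J\,\frac1M\,\frac an\ge\frac{c\eta}9\,2^{-J}\,\frac as\,q.$$
We have $\sum_jjN_j\le2N$. Also, either $N_J=1$, or $J=\ell$ and $N_J\ln(s/a)\le N$. Multiplying the bounds gives
$$\Pr(\mathcal E)\ge\frac as\,q^Se^{-CN}.\tag{7}$$

On $\mathcal E$, let $U$ be the union of the segments. From any point of $U$, the walker obtains an output in $A$ within
$$\sum_{j=0}^J(2\ell_j-1)\le4\ell+J+1\le6\ell$$
reads. In particular all $S$ starts succeed, so
$$\Pr(\mathcal E\mid F)\le Q^S.\tag{8}$$

*Step 2: the skeleton collects other runs.* Condition on $\mathcal E$ and on everything revealed so far. The values outside $U$ remain uniform. With $\alpha=|U|/n$, we have $\alpha\le1/2$ and $\alpha\ell\ge N\ell^2/n\ge\kappa q$.

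Let $Y$ be the fraction of starts whose path enters $U$ within its first $\ell$ points, with the preceding points distinct and unflagged. Then $Q\ge Y$. The conditional mean $\mu$ of $Y$ satisfies
$$
\begin{aligned}
\mu&=\sum_{i=0}^{\ell-1}\alpha\prod_{j=0}^{i-1}\Big(1-\alpha-\frac jn\Big)\Big(1-\frac1M\Big)\\
&\ge\big(1-(1-\alpha)^\ell\big)\Big(1-\frac{2\ell^2}n-\frac\ell M\Big)\\
&\ge(1-e^{-\kappa q})(1-\eta/4)\ \ge\ (1+\eta/2)q.
\end{aligned}
$$

For the second moment, condition further on one path counted by $Y$. Let $V$ be its set of points before entering $U$, so that $|V|\le\ell$. Consider a second, independent start. The event that it is counted and avoids $V$ does not depend on the values on $V$, so it has probability at most $\mu$. The probability that it is counted and meets $V$ is at most $\ell^2/n$, since each point up to the first meeting is a fresh uniform draw. Thus
$$\mathbb EY^2\le\mu(\mu+\ell^2/n)\le2\mu^2.$$
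The Paley–Zygmund inequality gives $\Pr(Y>q)\ge(\mu-q)^2/\mathbb EY^2\ge\eta^2/18$. Hence
$$\Pr(\mathcal E\text{ and }Q>q)\ge\frac{\eta^2}{18}\Pr(\mathcal E).\tag{9}$$

*Step 3: removing the choice of starts.* By (8) and the Cauchy–Schwarz inequality,
$$\Pr(\mathcal E\text{ and }Q>q)^2\le\big(\mathbb E[Q^S\mathbf 1\{Q>q\}]\big)^2\le\mathbb E[Q^{2S}]\,\Pr(Q>q).$$
Since $2S(7\ell)^2\le392\kappa s$, Lemma 2(b) gives
$$\mathbb EQ^{2S}\le\frac as\,q^{2S}(393\kappa)^{2S}.$$
Combine these bounds with (7) and (9). The powers of $q$ cancel, leaving $\Pr(Q>q)\ge(a/s)e^{-CN}$. Finally, $N\le2\kappa s/\ell^2$. ∎

**Proof of Theorem 2** (Funnels Attain the Bound). By Lemma 1, it suffices to bound $\varphi_m(k)$ from below. Put $k_0=k$, and $k_j=\lceil s/(u_jw_j^2)\rceil$ for $1\le j\le r$.

For these $j$, Lemma 4(b) gives $u_jw_j^2\le u_j^2\le u_0\le s$, so $k_j\le2s/(u_jw_j^2)\le s$. For all $0\le j\le r$,
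$$s/k_j\le\min\{u_0,\,u_j^{1+2\gamma}\}.\tag{10}$$
Thus $\ln(k_j/k_{j-1})\le2\ln u_{j-1}\le2u_j$. The factor in Lemma 5, with $(a,a')=(k_{j-1},k_j)$, is therefore at least $e^{-3u_jk_j}\ge e^{-6s/w_j^2}$. Since $w_{j-1}\ge2w_j$,
$$\varphi_m(k)\ge e^{-8s/w_i^2}\,\varphi_{m-i}(k_i)\qquad(1\le i\le r).\tag{11}$$
For $i=0$ the same holds without the exponential factor.

*Case $t=0$.* Use (11) with $i=m-1$, and then Lemma 5 with $a'=\lfloor s\rfloor+1$. By (10), and since $s\ge u_m\ge K$,
$$-\ln\varphi_m(k)\le s+\ln2+(s+1)\ln\big(2u_{m-1}^{1+2\gamma}\big)\le(1+3\gamma)su_m.\tag{12}$$
Here $\psi_m=u_m$. This case needs only $q<1$.

*Case $t\ge1$.* Take $\gamma=1/8$, and let constants depend on $\eta$. By (3) and (11), $\varphi_m(k)\ge e^{-s/t^2}\varphi_t(k_r)$. Put
$$\ell=\min\{\lfloor t/7\rfloor,\ \lfloor\sqrt{\eta s}/4\rfloor\}.$$
Either $t<7(\ell+1)$ or $s<16(\ell+1)^2/\eta$. By (10) and Lemma 4(c), $\ln(s/k_r)\le\min\{2(Kt)^8,\ln s\}$. Consequently
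$$\ln(s/k_r)\le C(\ell+1)^8,\qquad\frac s{(\ell+1)^2}\le\frac{49s}{t^2}+\frac{16}\eta.\tag{13}$$

If $\ell$ exceeds a sufficiently large constant, then Lemma 6 applies with $a=k_r$. Otherwise $s/k_r$ is bounded, and Lemma 5 with $a'=\lfloor s\rfloor+1$ gives $\varphi_t(k_r)\ge\varphi_1(k_r)\ge e^{-Cs}$. In both situations,
$$\varphi_t(k_r)\ge\frac{k_r}s\exp\Big(-\frac{Cs}{(\ell+1)^2}\Big).$$
Now (10), (13) and Lemma 4(c) give $\varphi_m(k)\ge C^{-1}u_0^{-1}e^{-Cs\psi_m}$.

The construction uses at most $r+1\le1+\log^*n$ pointer components, and at most one flag component, of size at most $Cn$. This gives the bound on the alphabet. ∎

**Proof of Theorem 3** (Exact Exponent). Take $\gamma=\min\{\varepsilon/6,1/8\}$. If $u_m>C_\gamma$, then Lemma 4(c) forces $t=0$. Apply (6) and (12), together with Lemma 1. ∎

**Proof of Corollary 1** (Cost of Active Information). Substitute $p/q=2^{-b}$ and $qn=2^bk$ into Theorems 1 and 2, with $\eta=1/2$, and take logarithms. ∎

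**Proof of Theorem 4** (Dependence Without Bias). Put $\delta=m^2/n$. For fixed $T$ and $0\le\theta<1/\delta$, Lemmas 1 and 2(b) give
$$\mathbb E_{\mathcal U_F}e^{\theta q(T,F)}\le\sum_{S\ge0}\frac{\theta^S}{S!}\prod_{i<S}(p+i\delta)=(1-\theta\delta)^{-p/\delta}.$$
Apply the variational inequality $\mathbb E_PX\le D(P\|\mathcal U)+\ln\mathbb E_{\mathcal U}e^X$ with $P=P_{F\mid T}$, and average over $T$. Since $\mathbb E_TD(P_{F\mid T}\|\mathcal U_F)=I(T;F)+D(P_F\|\mathcal U_F)$, we obtain
$$\theta\bar q+\frac p\delta\ln(1-\theta\delta)\le I(T;F)+D(P_F\|\mathcal U_F).$$
Choose $\theta\delta=1-p/\bar q$. ∎

**Proof of Corollary 2** (Boolean Fitness). Write $\Omega=\Omega'\times V$, where $V$ is a subcube of size $B\in[d^2,2d^2)$. Put $n'=2^d/B$ and $m'=\lfloor m/B\rfloor-1$. For large $d$, we have $m'\ge m/(4d^2)\ge2\log^*n'$.

Take the $m'$-walker on $\Omega'$ from the proof of Theorem 2, with $k=1$ and $q=1/2$. For each target point, it has $Q>1/2$ with probability at least $(Cn')^{-1}e^{-Cn'/m'^2}$. For large $d$, its alphabet $\Sigma'$ has at most $2^{B/4}$ symbols.

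Each block $\{z\}\times V$ carries a function $V\to\{0,1\}$. At most a fraction $B2^{-B/2}$ of these functions are fixed by a nonzero shift. The others fall into shift orbits of size $B$. Discard fewer than $|\Sigma'|$ orbits, and divide the rest into equal classes labeled by $\Sigma'$. Choose a representative of each retained orbit.

Call a block **regular** if its function lies in a retained orbit. A regular block has a label. It also has an **anchor**: the unique point $(z,v)$ such that its function is the representative shifted by $v$. Labels are unchanged by shifts, and anchors move with them.

A block is irregular with probability at most $2B2^{-B/2}$. So for large $d$, all blocks are regular with probability at least $1/2$. Given this event, all labels and anchors are independent and uniform.

Simulate the walker on the labels by reading whole blocks. Then read its output block and output the anchor. On meeting an irregular block, output the starting point. This is a walker on $\Omega$ with $(m'+1)B\le m$ reads.

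Given that all blocks are regular, the target is the anchor of its block with probability $1/B$, independently of the labels. Thus $Q>1/2$ with probability at least
$$\frac1{2B}\cdot\frac1{Cn'}\,e^{-Cn'/m'^2}.$$
Since $Bn'=2^d$ and $n'/m'^2\le16d^2\,2^d/m^2$, Lemma 1 completes the proof. ∎
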